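# The exact parameter range of a slack-free alternating direction iteration for co-coercive variational inequality problems with linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun (2010) introduced a search direction for co-coercive variational inequality problems that handles the constraints $Ax=b$, $Cx\le d$ without slack variables. His convergence theorem requires the parameter $\beta$ to be less than $4\mu$, where $\mu$ is the co-coercivity modulus. We find the exact range of $\beta$ for the projection iteration along this direction, with $\beta$ held fixed. Some constant step length gives convergence for all solvable problems with modulus $\mu$, $\|A\|\le L_A$ and $\|C\|\le L_C$ if and only if
$$\beta^3L_C^2<4\mu(1+\beta^2L_C^2).$$
This range always extends beyond $4\mu$ and does not depend on $L_A$. Outside it, every constant step length produces a cycle on some strongly monotone problem over a polytope. In contrast, with slack variables, or with a modified slack-free update, every $\beta>0$ is admissible for sufficiently short steps.

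**Keywords.** Variational inequality problems; Alternating direction method; Slack variables; Global convergence; Periodic orbits.

**AMS Subject Classification:** 90C33, 65K15, 47H05

## 1 Introduction

Let $\mathcal X\subset\mathbb R^n$ be a nonempty closed convex set, $A\in\mathbb R^{m\times n}$ and $C\in\mathbb R^{l\times n}$. We consider the variational inequality problem VI$(f,S)$: find $x^*\in S$ with
$$\langle x-x^*,f(x^*)\rangle\ge0\quad\forall x\in S,\qquad S=\{x\in\mathcal X\mid Ax=b,\ Cx\le d\}.\tag{1}$$
The mapping $f$ is co-coercive on $\mathcal X$ with modulus $\mu>0$, that is,
$$\langle x-x',f(x)-f(x')\rangle\ge\mu\|f(x)-f(x')\|^2\quad\forall x,x'\in\mathcal X.\tag{2}$$
It need not be a gradient. For background and applications see [1].

Zhang and Han [2] gave an alternating direction method for equality constraints. Inequalities can be brought into their setting by slack variables. Zhou, Chen and Han [3] avoided slack variables by a method with a line search, and Sun [4] then extended the method of [2] so that neither slack variables nor a line search is needed. His method attaches multipliers to the constraints, computes a projection residual with a parameter $\beta$, and forms from it a direction $g(w,\beta)$, recalled in (8) below. Its first step has the form
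$$w^{k+1}=P_{\mathcal W}[w^k-t_k\,g(w^k,\beta)].\tag{3}$$
When there are no equality constraints, its second step has this form too. Convergence is proved in [4] for $\beta<4\mu$.

The direction $g$ is of the projection and contraction type [5,6]. For $m=0$ and $t_k=1$, (3) is the forward-backward-half forward method of Briceño-Arias and Davis [7], whose convergence theorem requires $\beta<4\mu/(1+\sqrt{1+16\mu^2\|C\|^2})$. The relaxed version in [8] stays below $2\mu$. The largest range we know for methods of this kind is again $\beta<4\mu$, obtained for general monotone inclusions by Latafat and Patrinos [9] and Giselsson [10]. The proofs in [4,7,9,10] make the distance to the solutions decrease, and the estimate behind them gives no decrease once $\beta\ge4\mu$.

In this paper we ask whether $4\mu$ is the true limit for (3), and whether the answer depends on the decision to do without slack variables. Let $\|A\|\le L_A$ and $\|C\|\le L_C$. The decisive condition turns out to be
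$$\beta^3L_C^2<4\mu\,(1+\beta^2L_C^2).\tag{4}$$
For $L_C>0$ it reads $\beta<\beta^*$, where $\beta^*$ is the positive root of $\beta^2(\beta-4\mu)=4\mu/L_C^2$. Hence
$$\max\{4\mu,\ (4\mu/L_C^2)^{1/3}\}<\beta^*<4\mu+(4\mu/L_C^2)^{1/3}.$$
For problems that have a solution with multipliers, and for fixed $\beta$, we prove the following.

- Under (4), iteration (3) converges for all non-summable step lengths below an explicit bound (Theorem 3.1).
- If (4) fails, then for every $t>0$ there is a problem on which (3) with $t_k\equiv t$ cycles (Theorem 4.1). For $L_C>0$ we also determine the largest admissible constant step length in $(0,1]$ up to an absolute factor (Theorem 4.2).
- With slack variables, (3) converges for every $\beta>0$ when the steps are short enough. So does a modified iteration without slack variables (Corollary 3.1).

Thus equality constraints put no limit on $\beta$, whereas the direct treatment of inequalities in [4] does. We do not study the second direction that [4] uses when $m>0$, since Theorem 3.1 shows that convergence does not require it.

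Several ideas come from earlier work. Without linear constraints, Fukushima [11] showed that the projection direction descends on a regularized gap function for any $\beta$, if $f$ is smooth with positive definite Jacobian. That function is one ingredient of our merit function. Abbas and Attouch [12] used Bregman-type Lyapunov functions for related dynamics, also without multipliers. Recently, the subdifferential structure has been used to enlarge the parameter range of Douglas–Rachford splitting [13,14]. Disproving convergence by interpolating a symmetric cycle is a technique used in [15] for the heavy-ball method.

Section 2 collects the preliminaries. Section 3 states the iteration and proves its convergence. Section 4 constructs the cycles, and Section 5 concludes.

## 2 Preliminaries

We use the Euclidean norm and the induced matrix norm. The projection onto a nonempty closed convex set $K$ is denoted by $P_K$. The following facts are standard [1].

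**Lemma 2.1.** For all $\xi$ and all $\xi'\in K$,
$$\langle \xi-P_K[\xi],\ \xi'-P_K[\xi]\rangle\le0.\tag{5}$$
The maps $P_K$ and $I-P_K$ are nonexpansive, and $I-P_K$ is the gradient of $\frac12\operatorname{dist}(\cdot,K)^2$.

**Lemma 2.2.** If finitely many pairs $(x^k,\varphi^k)\in\mathbb R^n\times\mathbb R^n$ satisfy $\langle x^k-x^j,\varphi^k-\varphi^j\rangle\ge\nu\|\varphi^k-\varphi^j\|^2$ with $\nu>0$, then there is a mapping $f$, co-coercive on $\mathbb R^n$ with modulus $\nu$, such that $f(x^k)=\varphi^k$ for all $k$.

**Proof.** The hypothesis says that $x^k\mapsto x^k-2\nu\varphi^k$ is nonexpansive. By Kirszbraun's theorem [16], it has a nonexpansive extension $T:\mathbb R^n\to\mathbb R^n$. Take $f=(I-T)/(2\nu)$. Q.E.D.

With multipliers $y$ and $z$, problem (1) takes the form VI$(Q,\mathcal W)$: find $w^*\in\mathcal W$ such that $\langle w-w^*,Q(w^*)\rangle\ge0$ for all $w\in\mathcal W$, where
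$$w=\begin{pmatrix}x\\y\\z\end{pmatrix},\qquad Q(w)=\begin{pmatrix}f(x)-A^\top y+C^\top z\\Ax-b\\d-Cx\end{pmatrix},\qquad\mathcal W=\mathcal X\times\mathcal Y\times\mathcal Z.\tag{6}$$
Here $\mathcal Z=\mathbb R^l_+$ and $\mathcal Y=\mathbb R^m$. In Section 3 we allow $\mathcal Y$ to be any product of lines $\mathbb R$ and half-lines $\mathbb R_+$. A half-line turns the corresponding row of $Ax=b$ into an inequality "$\ge$".

For $\beta>0$ put $\bar x=P_{\mathcal X}[x-\beta(f(x)-A^\top y+C^\top z)]$, $\bar z=P_{\mathcal Z}[z-\beta(d-Cx)]$ and
$$e_1=x-\bar x,\qquad e_2=\beta(Ax-b),\qquad e_3=z-\bar z.\tag{7}$$
The direction of [4, (9)–(11)] is
$$g(w,\beta)=\begin{pmatrix}g_1\\g_2\\g_3\end{pmatrix}=\begin{pmatrix}e_1-\beta C^\top e_3\\e_2-\beta Ae_1\\e_3+\beta Ce_1\end{pmatrix}.\tag{8}$$
The residual $\hat e(w)=w-P_{\mathcal W}[w-\beta Q(w)]$ is continuous on $\mathcal W$ and vanishes exactly at the solutions. Its blocks are $e_1$, $y-P_{\mathcal Y}[y-e_2]$ and $e_3$.

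**Assumptions.**

- $f$ satisfies (2).
- VI$(Q,\mathcal W)$ has a solution.
- $\|A\|\le L_A$ and $\|C\|\le L_C$.

We write $\mathcal P(\mu,L_A,L_C)$ for the class of all such problems with $\mathcal Y=\mathbb R^m$, in all dimensions. Throughout,
$$\nu=\frac\mu\beta,\quad\alpha=\beta L_A,\quad\gamma=\beta L_C,\quad\Lambda=1+\alpha^2+\gamma^2,\quad\theta=\frac1{1+\gamma^2},\quad\kappa=\frac{1-\theta}4.\tag{9}$$
Condition (4) is the same as $\nu>\kappa$.

Multiplying $f,A,b,C,d$ by $\beta$ does not change the solutions of (6), and it turns $g(w,\beta)$ into $g(w,1)$. **In the lemmas and proofs below we therefore take $\beta=1$.** Then $f$ has modulus $\nu$, $\|A\|\le\alpha$ and $\|C\|\le\gamma$.

## 3 Algorithm and global convergence

**Algorithm 3.1.**

**Step 0.** Choose $\beta>0$ and $w^0\in\mathcal W$. Set $k:=0$.

**Step 1.** Compute $g(w^k,\beta)$ from (7) and (8).

**Step 2.** Choose $t_k>0$ and set $w^{k+1}=P_{\mathcal W}[w^k-t_kg(w^k,\beta)]$. Set $k:=k+1$ and return to Step 1.

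Each iteration evaluates $f$ once, at a point of $\mathcal X$. When (4) holds, we define
$$\tau=\min\Big\{\nu-\kappa,\ \frac1{40\Lambda}\Big\},\qquad a=\theta-\tau.\tag{10}$$
Since $\tau\le\theta/40$, we have $39\tau\le a<1$.

The four lemmas below concern one step $w^+=P_{\mathcal W}[w-tg]$, with $w\in\mathcal W$ and $0<t\le\tau$. Write
$$x^+=x-tp,\qquad y^+=y-tq_2,\qquad z^+=z-tq_3,\qquad q=(q_2,q_3).$$
Applying (5) in each block, with the old point as test point, gives
$$\langle g_1,p\rangle\ge\|p\|^2,\qquad G:=\langle g_2,q_2\rangle+\langle g_3,q_3\rangle\ge\|q\|^2.\tag{11}$$

**Lemma 3.1.** $\|\hat e(w)\|\le(3+2\alpha)\|(p,q)\|$.

**Proof.** Let $e'=(e_1,e_3)$, $g'=(g_1,g_3)$ and $p'=(p,q_3)$. By (8), $\langle g',e'\rangle=\|e'\|^2$ and $\|g'\|^2\le(1+\gamma^2)\|e'\|^2$. Inequality (5) on $\mathcal X\times\mathcal Z$, with test point $(\bar x,\bar z)$, gives $\langle p'-g',tp'-e'\rangle\le0$. Hence
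$$\|e'\|^2\le\langle p',e'\rangle+t\langle g',p'\rangle\le2\|p'\|\,\|e'\|,$$
so $\|e'\|\le2\|p'\|$.

A coordinate of $q_2$ equals $g_{2,i}$ on a line and $\min\{y_i/t,g_{2,i}\}$ on a half-line. As $t\le1$, this shows $\|y-P_{\mathcal Y}[y-g_2]\|\le\|q_2\|$. Since $e_2=g_2+Ae_1$, the middle block of $\hat e(w)$ has norm at most $\|q_2\|+\alpha\|e_1\|$. Adding the two bounds proves the claim. Q.E.D.

The next lemma is the source of the constant $\kappa$. It also deals with the final projection onto $\mathcal X$.

**Lemma 3.2.** For every $r\in\mathbb R^n$,
$$-\|e_1\|^2-\|e_3\|^2+\theta\langle g_1,p\rangle+\langle e_1,r\rangle\le\theta\langle p,r\rangle+\kappa\|r\|^2.\tag{12}$$

**Proof.** The point $x-te_1=(1-t)x+t\bar x$ lies in $\mathcal X$. If $\gamma=0$, it follows that $p=g_1=e_1$, and (12) holds because $\theta=1$.

Let $\gamma>0$. Put $u=e_1-p$ and $v=p-g_1$, so that $C^\top e_3=u+v$. Since $(x-tg_1)-x^+=tv$, inequality (5) gives $\langle v,x'-x^+\rangle\le0$ for all $x'\in\mathcal X$. The choices $x'=x-te_1$ and $x'=\bar x$ yield
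$$\langle v,u\rangle\ge0,\qquad-(1-t)\langle v,p\rangle\le\langle v,u\rangle.$$
As $t\le\frac12$, we obtain
$$\langle g_1,p\rangle=\|p\|^2-\langle v,p\rangle\le\|p\|^2+2\langle v,u\rangle.$$
On the other hand, $\gamma^{-2}\ge\theta$ gives
$$\|e_3\|^2\ge\gamma^{-2}\|u+v\|^2\ge\gamma^{-2}\|u\|^2+2\theta\langle v,u\rangle.$$
Therefore
$$\|e_1\|^2+\|e_3\|^2-\theta\langle g_1,p\rangle\ \ge\ \|e_1\|^2+\gamma^{-2}\|e_1-p\|^2-\theta\|p\|^2=\frac{\|e_1-\theta p\|^2}{4\kappa}.$$
The last equality follows by expanding, with $4\kappa=1-\theta$ and $\gamma^{-2}=\theta/(1-\theta)$. Now (12) follows from $\langle e_1-\theta p,r\rangle\le\|e_1-\theta p\|^2/(4\kappa)+\kappa\|r\|^2$. Q.E.D.

Fix a solution $w^*$ and let $Q(w^*)=(Q_1^*,Q_2^*,Q_3^*)$. We translate the variables and the sets $\mathcal X,\mathcal Y,\mathcal Z$ so that $w^*=0$. In the new coordinates put $F=f(x)-f(0)$ and $h=C^\top z-A^\top y$. Then
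$$Q(w)=(Q_1^*+F+h,\ \ Q_2^*+Ax,\ \ Q_3^*-Cx).$$
The linear forms $\langle Q_1^*,\cdot\rangle$, $\langle Q_2^*,\cdot\rangle$, $\langle Q_3^*,\cdot\rangle$ are nonnegative on $\mathcal X$, $\mathcal Y$, $\mathcal Z$ respectively.

The following estimate is the one behind [4, Lemma 3.1]. We keep the terms in $F$, whose elimination there leads to the bound $4\mu$.

**Lemma 3.3.** $\langle g,w\rangle\ge\|e_1\|^2+\|e_3\|^2+\nu\|F\|^2-\langle e_1,F\rangle$.

**Proof.** Inequality (5) for $\bar x$ and $\bar z$, with test point $0$, gives
$$\langle e_1,\bar x\rangle\ge\langle F+h,\bar x\rangle,\qquad\langle e_3,\bar z\rangle\ge-\langle Cx,\bar z\rangle.$$
Also $g_2=Q_2^*+A\bar x$, so $\langle g_2,y\rangle\ge\langle A\bar x,y\rangle$. Using $x=\bar x+e_1$ and $z=\bar z+e_3$, we get
$$\langle g,w\rangle\ge\|e_1\|^2+\|e_3\|^2+\langle F,\bar x\rangle+\langle C\bar x+Ce_1,z\rangle-\langle Cx,\bar z+e_3\rangle.$$
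The last two terms cancel, and $\langle F,\bar x\rangle\ge\nu\|F\|^2-\langle F,e_1\rangle$ by co-coercivity. Q.E.D.

We now build the merit function. Let
$$\Theta(\xi)=\max_{x'\in\mathcal X}\Big\{\langle\xi-Q_1^*,x'\rangle-\tfrac12\|x'\|^2\Big\},\qquad\Psi(\zeta)=\min_{z'\in\mathcal Z}\Big\{\tfrac12\|\zeta-z'\|^2+\langle Q_3^*,z'\rangle\Big\}.$$
Both functions are nonnegative and vanish at $0$. Completing the squares and using Lemma 2.1, we see that they have the nonexpansive gradients
$$\nabla\Theta(\xi)=P_{\mathcal X}[\xi-Q_1^*],\qquad\nabla\Psi(\zeta)=\zeta-P_{\mathcal Z}[\zeta-Q_3^*].$$
Define $V(w)=\frac12\|w\|^2+aH(w)$, where
$$H(w)=\Theta(x-F-h)+\Psi(z+Cx)+\langle Q_2^*,y\rangle+\langle x,F\rangle-\kappa\|F\|^2-\tfrac12\|x\|^2-\tfrac12\|Cx\|^2.\tag{13}$$
The term with $\Theta$ comes from the regularized gap function in $x$, and the term with $\Psi$ from the augmented Lagrangian of the inequalities.

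The function $V$ is continuous on $\mathcal W$, and $V(0)=0$. Since $\langle x,F\rangle\ge\kappa\|F\|^2$, we have $H(w)\ge-\|x\|^2/(2\theta)$. Consequently
$$V(w)\ge\tfrac12\Big(1-\frac a\theta\Big)\|w\|^2\ge\frac\tau2\|w\|^2\quad\forall w\in\mathcal W.\tag{14}$$

**Lemma 3.4.** $V(w^+)\le V(w)-\dfrac{t\tau}{20}\big(\|p\|^2+\|q\|^2\big)$.

**Proof.** Write $F^+=F-t\delta$ and $h^+=h-t\eta$, where $\eta=C^\top q_3-A^\top q_2$. Co-coercivity between $x$ and $x^+$ gives
$$\langle p,\delta\rangle\ge\nu\|\delta\|^2,\qquad\text{and hence}\qquad\kappa\|\delta\|\le\|p\|.\tag{15}$$

We first estimate the change in $\frac12\|w\|^2$. By (5) with test point $0$, we have $\langle w^+-w,w^+\rangle\le-t\langle g,w^+\rangle$. Together with Lemma 3.3, this gives
$$\frac{\|w^+\|^2-\|w\|^2}{2t}\le-\|e_1\|^2-\|e_3\|^2-\nu\|F\|^2+\langle e_1,F\rangle+t\langle g_1,p\rangle+tG-\frac t2\big(\|p\|^2+\|q\|^2\big).\tag{16}$$

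Next we estimate the change in $H$. We have $\nabla\Theta(x-F-h)=\bar x$ and $\nabla\Psi(z+Cx)=e_3+Cx$. Apply the quadratic upper bound for functions with nonexpansive gradient to $\Theta$ and $\Psi$, and expand the other terms of (13). This gives
$$\begin{aligned}\frac{H(w^+)-H(w)}t\le{}&-\langle\bar x,p-\delta-\eta\rangle+\tfrac t2\|p-\delta-\eta\|^2\\&-\langle e_3+Cx,q_3+Cp\rangle+\tfrac t2\|q_3+Cp\|^2-\langle Q_2^*,q_2\rangle\\&-\langle p,F\rangle-\langle x,\delta\rangle+t\langle p,\delta\rangle+2\kappa\langle F,\delta\rangle-\kappa t\|\delta\|^2\\&+\langle x,p\rangle-\tfrac t2\|p\|^2+\langle Cx,Cp\rangle-\tfrac t2\|Cp\|^2.\end{aligned}$$
Among the terms without the factor $t$, the coefficients of $p$, $q_2$, $q_3$ and $\delta$ are $g_1-F$, $-g_2$, $-g_3$ and $2\kappa F-e_1$. Collecting the remaining terms, we find
$$\frac{H(w^+)-H(w)}t\le\langle g_1-F,p\rangle-G+\langle2\kappa F-e_1,\delta\rangle+t\big(\tfrac12-\kappa\big)\|\delta\|^2+t\Gamma,\tag{17}$$
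where
$$\Gamma=\langle\delta,\eta\rangle+\tfrac12\|\eta\|^2+\tfrac12\|q_3\|^2+\langle p,A^\top q_2\rangle.$$

Add $a$ times (17) to (16). By (11),
$$(a+t)\langle g_1,p\rangle\le\theta\langle g_1,p\rangle-(\tau-t)\|p\|^2,\qquad-(a-t)G\le-(a-t)\|q\|^2.$$
Now apply Lemma 3.2 with $r=F-a\delta$. The terms in $\langle F,\delta\rangle$ cancel, and (15) bounds the term $-a\theta\langle p,\delta\rangle$. We arrive at
$$\begin{aligned}\frac{V(w^+)-V(w)}t\le{}&-(\nu-\kappa)\|F\|^2+\tau\langle p,F\rangle-\big(\tau-\tfrac t2\big)\|p\|^2\\&+a\big[\kappa a-\theta\nu+t(\tfrac12-\kappa)\big]\|\delta\|^2-\big(a-\tfrac t2\big)\|q\|^2+at\Gamma.\end{aligned}\tag{18}$$
Because $t\le\tau\le\nu-\kappa$, the first line of (18) is at most $-\frac\tau4\|p\|^2$. Because $a\le\theta-t$ and $1-4\kappa=\theta$, the square bracket is at most
$$-\theta(\nu-\kappa)+\tfrac12t\theta\le-\tfrac12t\theta.$$

It remains to bound $\Gamma$. From $1=\theta+4\kappa$ and (15),
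$$\langle\delta,\eta\rangle\le\tfrac\theta2\|\delta\|^2+\tfrac12\|\eta\|^2+4\|p\|\,\|\eta\|.$$
Both $\|\eta\|$ and $\|A^\top q_2\|$ are at most $\sqrt{\Lambda-1}\,\|q\|$. Thus
$$\Gamma\le\tfrac\theta2\|\delta\|^2+\Lambda\|q\|^2+5\sqrt\Lambda\,\|p\|\,\|q\|\le\tfrac\theta2\|\delta\|^2+\tfrac15\|p\|^2+33\Lambda\|q\|^2.$$
Insert these bounds in (18), and use $at\le\tau$ and $t\Lambda\le1/40$. The terms in $\delta$ cancel, leaving
$$\frac{V(w^+)-V(w)}t\le-\frac\tau{20}\|p\|^2-\Big(\frac{7a}{40}-\frac t2\Big)\|q\|^2.$$
Since $a\ge39\tau$, the last bracket exceeds $\tau$. Q.E.D.

**Theorem 3.1.** Suppose that the Assumptions and (4) hold, and let $\tau$ be given by (9) and (10). If $0<t_k\le\tau$ and $\sum_kt_k=\infty$, then the sequence $\{w^k\}$ generated by Algorithm 3.1 converges to a solution of VI$(Q,\mathcal W)$. Moreover,
$$\sum_{k=0}^\infty t_k\|\hat e(w^k)\|^2\le\frac{20(3+2\alpha)^2}\tau V(w^0),\tag{19}$$
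where $V$ is the merit function built at any solution.

**Proof.** Lemmas 3.1 and 3.4, together with $V\ge0$, give (19). The sequence $V(w^k)$ is nonincreasing, so $\{w^k\}$ is bounded by (14). By (19), $\liminf_k\|\hat e(w^k)\|=0$. Hence some cluster point $w^\infty$ is a solution.

Now build $V$ at $w^\infty$. Then $V(w^k)$ is nonincreasing and tends to zero along a subsequence, so it tends to zero. By (14), $w^k\to w^\infty$. Q.E.D.

If $L_C=0$, condition (4) holds for every $\beta$. There are two ways of reducing (1) to this case.

**Corollary 3.1.** Suppose that the Assumptions hold with $\mathcal Y=\mathbb R^m$. Let $\beta>0$ be arbitrary and $\sum_kt_k=\infty$.

(i) Rewrite $Cx\le d$ as $Cx+s=d$ with $(x,s)\in\mathcal X\times\mathbb R_+^l$, and let $\tilde A$ be the resulting equality matrix. Algorithm 3.1, applied to this problem, converges to a solution if
$$0<t_k\le\min\Big\{\frac\mu\beta,\ \frac1{40(1+\beta^2\|\tilde A\|^2)}\Big\}.$$

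(ii) From any $w^0\in\mathcal W$, the slack-free iteration
$$\begin{aligned}\bar x^k&=P_{\mathcal X}[x^k-\beta(f(x^k)-A^\top y^k+C^\top z^k)],&x^{k+1}&=(1-t_k)x^k+t_k\bar x^k,\\y^{k+1}&=y^k-t_k\beta(A\bar x^k-b),&z^{k+1}&=P_{\mathcal Z}[z^k+t_k\beta(C\bar x^k-d)]\end{aligned}$$
converges to a solution of VI$(Q,\mathcal W)$ if $0<t_k\le\min\{\mu/\beta,\ 1/(40\Lambda)\}$.

**Proof.** For (i), the mapping $(x,s)\mapsto(f(x),0)$ has modulus $\mu$. A solution $(x^*,y^*,z^*)$ of (6) gives the solution $(x^*,d-Cx^*)$ of the new problem, with multipliers $(y^*,-z^*)$. Apply Theorem 3.1 with $L_C=0$.

For (ii), append the rows $-Cx\ge-d$ to $Ax=b$ and take $\mathcal Y=\mathbb R^m\times\mathbb R^l_+$. The stacked matrix has squared norm at most $L_A^2+L_C^2$, and no third block remains. Algorithm 3.1 then becomes the stated iteration, and Theorem 3.1 applies with $\kappa=0$. Q.E.D.

For constant $f$ and constant steps, the iteration in (ii) has the form of the golden ratio primal-dual algorithm of Chang and Yang [17].

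**Remark 3.1.** The gain over $4\mu$ depends on the block structure of (6). It is not available in the generality of [9,10], however small the skew part is. To see this, take $\beta=1$ and $\nu<\frac14$, and identify $\mathbb R^2$ with $\mathbb C$. Let $Q(w)=(\varphi+i\epsilon)w$, where $\operatorname{Im}\varphi=-2\epsilon$ and $\operatorname{Re}\varphi=\nu|\varphi|^2=4\nu\epsilon^2+O(\epsilon^4)$. The analogue of (8) is $\lambda w$ with $\lambda=(1-i\epsilon)(\varphi+i\epsilon)$. For small $\epsilon>0$,
$$\operatorname{Re}\lambda=(4\nu-1)\epsilon^2+O(\epsilon^4)<0,$$
so $|1-t\lambda|>1$ for every $t>0$.

## 4 Examples of non-convergence

In this section we show that (4) cannot be weakened. The main example has no equality constraints, so both steps of the method in [4] use the direction $g$ on it.

**Theorem 4.1.** Let $\mu,\beta,L_C,t>0$ satisfy $t>4(\nu-\kappa)$. In particular, $t$ is arbitrary when (4) fails. Then there is a problem in $\mathcal P(\mu,0,L_C)$ with the following properties:

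- $m=0$, $\mathcal X=\mathbb R^n$ and $S$ is a polytope;
- $f$ is strongly monotone;
- Algorithm 3.1 with $t_k\equiv t$ has a periodic orbit along which $x^k$ is not constant.

**Proof.** We first construct a periodic motion in two variables. Running all its time shifts in parallel then makes the required values of $f$ co-coercive.

*Part 1: the constraints.* For small $s>0$ put
$$c=\sqrt{\gamma^2-2s^2},\qquad\sigma_0=\frac c{1+2s^2},\qquad\rho=\frac{2+c^2+c\sigma_0}{2c},\qquad\lambda=2\sigma_0+\frac\rho{s^2}.$$
As $s\to0$, the ratio $\sigma_0/\rho$ tends to $\gamma^2/(1+\gamma^2)=4\kappa$. We fix $s$ so small that
$$4\nu<t+\sigma_0/\rho.\tag{20}$$
The problem will consist of $N$ blocks of two variables. Each block is subject to
$$cx_1\le B,\qquad cx_2\le B,\qquad-s(x_1+x_2)\le0,\tag{21}$$
with $B>0$ chosen below. These inequalities define a triangle, and their matrix has squared norm $c^2+2s^2=\gamma^2$.

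*Part 2: a periodic motion.* For an $N$-periodic sequence $v$ let $(Dv)(k)=(v(k+1)-v(k))/t$. Define the polynomials
$$\Sigma(D)=\frac{c-\lambda D}{1+2s^2},\qquad\Pi(D)=1+c^2+D-c(D+2s^2)\Sigma(D)=\pi_0+\pi_1D+\pi_2D^2.$$
Here $\pi_0=1+c\sigma_0>0$, and so
$$1+c^2+\pi_0=2c\rho.\tag{22}$$
Fix an integer $\ell\ge1$ with $\pi_0\ell\ge|\pi_1|/t+2|\pi_2|/t^2$. Let $M$ be a large multiple of $\ell$, and set
$$J=\{k:|k|\le M+1\},\qquad J'=J-1,\qquad N=2|J|+M^2/\ell.$$
Regard $J$, $J'$ and the tent function $u(k)=\max\{0,M-|k|\}$ as living on $\mathbb Z/N\mathbb Z$. Then
$$\sum_ku(k)=M^2=\ell(N-2|J|).\tag{23}$$
Put
$$\zeta=\ell+u,\qquad\sigma=\Sigma(D)\zeta,\qquad\omega=\Pi(D)\zeta=\pi_0\ell+\Pi(D)u.$$
Since $|Du|\le1/t$ and $|D^2u|\le2/t^2$, the choice of $\ell$ gives $\omega\ge0$. The sequence $u$ is supported in $J$, and $\Pi(D)u$ is supported in $J'$. We split $\zeta=z_1+z_2$ and $\omega=\omega_1+\omega_2$ into the nonnegative sequences
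$$z_1=u+\ell\mathbf 1_J,\qquad z_2=\ell(1-\mathbf 1_J),\qquad\omega_1=\pi_0\ell(1-\mathbf 1_{J'}),\qquad\omega_2=\Pi(D)u+\pi_0\ell\mathbf 1_{J'}.$$
They satisfy $\omega_i(k)z_i(k+1)=0$ for $i=1,2$. For $i=1,2$ define
$$\varepsilon_i=(\omega_i-z_i-Dz_i)/c,\qquad p_i=\varepsilon_i-cz_i+s^2\sigma.$$
The definition of $\Pi$ gives
$$\varepsilon_1+\varepsilon_2=c\zeta-(D+2s^2)\sigma,\qquad p_1+p_2=-D\sigma.\tag{24}$$
We also have
$$c(p_2-p_1)=\omega_2-\omega_1+(1+c^2+D)(z_1-z_2).\tag{25}$$
By (23), both $z_1-z_2$ and $\omega_2-\omega_1$ sum to zero over a period. By (24) and (25), so do $p_1$ and $p_2$. Hence there is a periodic sequence $x_1$ with $Dx_1=-p_1$, and $x_2=\sigma-x_1$ satisfies $Dx_2=-p_2$.

Finally, let $z_3=s(\lambda\zeta-\sigma)+K$, with the constant $K$ so large that $z_3\ge\max\{0,s\sigma\}$. Choose $B>0$ larger than all values of $cx_i+z_i$ for $i=1,2$, and put
$$\varphi_i=\varepsilon_i-cz_i+sz_3,\qquad i=1,2.$$

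Suppose that one block (21) is in the state $(x_1,x_2;z_1,z_2,z_3)(k)$, and that the corresponding components of $f$ equal $(\varphi_1,\varphi_2)(k)$. Then (7) and (8) give, at time $k$,
$$e_1=(\varepsilon_1,\varepsilon_2),\qquad e_3=(z_1,z_2,s\sigma),\qquad g_1=(p_1,p_2),$$
$$g_3=\big(z_1+c\varepsilon_1,\ \ z_2+c\varepsilon_2,\ \ s(\sigma-\varepsilon_1-\varepsilon_2)\big).$$
We check that one step leads to the state at time $k+1$.

- For the primal variables, $x_i(k)-tp_i(k)=x_i(k+1)$.
- For $i=1,2$, we have $z_i(k)-t(z_i+c\varepsilon_i)(k)=z_i(k+1)-t\omega_i(k)$. Its positive part is $z_i(k+1)$, because $\omega_i(k)z_i(k+1)=0$.
- By (24) and the definition of $\sigma$,
$$s(\varepsilon_1+\varepsilon_2-\sigma)=s\big(c\zeta-(1+2s^2)\sigma-D\sigma\big)=s(\lambda D\zeta-D\sigma)=Dz_3.$$
So the third multiplier moves to $z_3(k+1)\ge0$.

*Part 3: co-coercivity.* Let $w^k=(x^k,z^k)$ be the point whose $i$-th block is the state at time $k+i$, for $i\in\mathbb Z/N\mathbb Z$. Form $\varphi^k\in\mathbb R^{2N}$ in the same way. For $1\le j\le N/2$ define
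$$[v,v']_j=\sum_k\big(v(k+j)-v(k)\big)\big(v'(k+j)-v'(k)\big),\qquad|v|_j^2=[v,v]_j.$$
If $k-k'\equiv\pm j\pmod N$, then
$$\langle x^k-x^{k'},\varphi^k-\varphi^{k'}\rangle=\sum_{i=1}^2[x_i,\varphi_i]_j,\qquad\|\varphi^k-\varphi^{k'}\|^2=\sum_{i=1}^2|\varphi_i|_j^2.\tag{26}$$

We estimate these sums as $M\to\infty$. Write $v\simeq v'$ if $v-v'$ is a constant plus a linear combination of indicator functions of intervals of length at most $2M+3$, where the number of terms and the coefficients are bounded independently of $M$. Then $Du\simeq0$, and $v\simeq0$ implies $Dv\simeq0$.

Let $j'=\min\{j,M\}$. Each such indicator function has $|\cdot|_j^2\le10j'$. On the other hand,
$$|u|_j^2\ge Mj'^2/64.$$
Indeed, if $j\le M/2$, then $u(k)-u(k+j)=j$ for $0\le k\le M-j$. If $M/2<j\le N/2$, then $u(k)-u(k+j)\ge M/4$ for $0\le k\le M/4$, because $N>4M$. It follows that
$$v\simeq0\quad\Longrightarrow\quad|v|_j=O(M^{-1/2})\,|u|_j\ \text{ uniformly in }j.\tag{27}$$

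By construction, $z_1\simeq u$, $z_2\simeq0$, $\omega_1\simeq0$, $\omega_2\simeq\pi_0u$ and $\sigma\simeq\sigma_0u$. From (22), (24) and (25) we get $p_1\simeq-\rho u$ and $p_2\simeq\rho u$. Moreover $\varphi_i=p_i+\psi$, where
$$\psi=sz_3-s^2\sigma\simeq s^2(\lambda-2\sigma_0)u=\rho u.$$
Thus $\varphi_1\simeq0$ and $\varphi_2\simeq2\rho u$.

The seminorm $|\cdot|_j$ is invariant under shifts, so $|x_i-tp_i|_j=|x_i|_j$. This means that $[x_i,p_i]_j=\frac t2|p_i|_j^2$. Using $x_1+x_2=\sigma$ and (27), we obtain
$$\sum_{i=1}^2[x_i,\varphi_i]_j=\frac t2\big(|p_1|_j^2+|p_2|_j^2\big)+[\sigma,\psi]_j=\big(t\rho^2+\sigma_0\rho+O(M^{-1/2})\big)|u|_j^2,$$
$$\sum_{i=1}^2|\varphi_i|_j^2=\big(4\rho^2+O(M^{-1/2})\big)|u|_j^2.$$
By (20) and (26), for $M$ large enough,
$$\langle x^k-x^{k'},\varphi^k-\varphi^{k'}\rangle>\nu\|\varphi^k-\varphi^{k'}\|^2\qquad\text{whenever }k\not\equiv k'\pmod N.\tag{28}$$
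In particular, the points $x^0,\dots,x^{N-1}$ are distinct.

*Part 4: the mapping.* The finitely many inequalities (28) are strict. So for small $\vartheta>0$ the pairs $(x^k,\varphi^k-\vartheta x^k)$ satisfy the hypothesis of Lemma 2.2 with modulus $\nu'=\nu/(1-\nu\vartheta)$. Let $f_0$ be the resulting mapping and put $f=f_0+\vartheta I$.

Then $f(x^k)=\varphi^k$, and $f$ is strongly monotone. By the Cauchy–Schwarz inequality, it is co-coercive with modulus $(1/\nu'+\vartheta)^{-1}=\nu$. Since $S$ is a nonempty polytope and $f$ is continuous, (1) has a solution, and multipliers exist because the constraints are linear. By Part 2, $\{w^k\}$ is an orbit of Algorithm 3.1. Q.E.D.

**Remark 4.1.** The upper bounds in (21) hold strictly along the whole cycle. Their multipliers are kept from dying out by the term $\beta Ce_1$ in (8). If $t$ also satisfies the bound in Corollary 3.1(i), then the formulation with slack variables converges on the same problem, with the same $\beta$ and the same $t$.

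The step lengths in [4] are computed from norms of the residual and of the direction. Safeguarded rules of this kind do not enlarge the range.

**Corollary 4.1.** Suppose that (4) fails. Let $0<\underline t\le\overline t$, and let $T:\mathbb R_+^2\times(0,\infty)\to[\underline t,\overline t]$ be continuous. Then Algorithm 3.1 with $t_k=T(\|e_1\|,\|e_3\|,\|g\|)$, evaluated at $w^k$, has a nonconstant periodic orbit on some problem in $\mathcal P(\mu,0,L_C)$.

**Proof.** In the preceding proof, the same $s$, $\ell$ and $M$ serve for all $t\in[\underline t,\overline t]$, since the estimates are uniform on this interval. Along the orbit built for $t$, the three norms do not depend on $k$, and $g\ne0$. By the formulas in Part 2, they are continuous in $t$. The intermediate value theorem gives a $t$ at which $T$ takes the value $t$. Q.E.D.

Two small examples account for the dependence of the step length on $\Lambda$. In both, $\beta=1$, $\mathcal X=\mathbb R$ and $f=0$.

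**Example 4.1.** Let $t\gamma^2\ge2$ and $c=t^{-1/2}$. The constraints $\pm cx\le1$ have $\|C\|^2=2/t\le\gamma^2$. At $x=0$, $z=(1,0)$ we find $g_1=0$ and $g_3=(1+c^2,-c^2)$. The next iterate is therefore $x=0$, $z=(0,1)$. By symmetry, the orbit has period two.

**Example 4.2.** Let $t\le1$, $t\alpha^2\ge4$ and $c^2=4/(t(2-t))$, so that $c^2\le\alpha^2$. For the constraint $cx=0$ the iteration is linear, with matrix
$$\begin{pmatrix}1&tc\\-tc&1-tc^2\end{pmatrix}.$$
This matrix has the eigenvalue $-1$, so there is again an orbit of period two.

Call $t>0$ *admissible* if Algorithm 3.1 with $t_k\equiv t$ converges to a solution for every problem in $\mathcal P(\mu,L_A,L_C)$ and every $w^0\in\mathcal W$.

**Theorem 4.2.** Let $\mu,\beta>0$ and $L_A,L_C\ge0$. An admissible step length exists if and only if (4) holds. If (4) holds and $L_C>0$, the supremum $t^*$ of the admissible step lengths in $(0,1]$ satisfies
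$$\min\Big\{\nu-\kappa,\ \frac1{40\Lambda}\Big\}\le t^*\le\min\Big\{4(\nu-\kappa),\ \frac7\Lambda\Big\}.$$

**Proof.** Sufficiency of (4) and the lower bound follow from Theorem 3.1. Condition (4) can fail only if $L_C>0$, so its necessity follows from Theorem 4.1. That theorem also gives $t^*\le4(\nu-\kappa)$. By Examples 4.1 and 4.2, an admissible $t\le1$ has $t\gamma^2<2$ and $t\alpha^2<4$. Hence $t\Lambda<7$. Q.E.D.

## 5 Conclusions

For the projection iteration along Sun's direction, with fixed $\beta$ and constant step length, the exact worst-case condition on $\beta$ is $\beta^3L_C^2<4\mu(1+\beta^2L_C^2)$. The familiar bound $4\mu$ is the limit of this condition as $L_C\to\infty$. The restriction comes from the way the inequalities are treated. It disappears when slack variables are used, and also for the slack-free update of Corollary 3.1(ii).

These results concern convergence, and we make no claim that a large $\beta$ is faster. The constant $40$ has not been optimized. The cycles depend on the step length and use many variables, so the threshold may be larger in a fixed dimension. Variable parameters $\beta_k$ beyond $4\mu$ are not covered, nor is the second direction of [4] in the presence of equality constraints.
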